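# A Reflected Potential for the Convergence of Adaptive Multi-scale Affinity Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive reweighting lets a contrastive learner concentrate on poorly aligned regions of its embedding space. The main theorem of Huang, Li and Ding states that their method, AMA-alignment, converges at rate $O(1/\sqrt T)$ with parameter steps $\alpha/\sqrt t$ and weight steps $\eta_0/t$. We show that this statement is false as printed: on a noiseless one-dimensional instance, the average squared gradient stays bounded away from zero for every $\eta_0>0$. We then give a short proof of the claimed bound when the weight steps are changed to $\eta_0/\sqrt t$ and $\eta_0/\alpha$ is at least an explicit threshold, whose constant is optimal. The proof uses one *reflected potential* and one completed square. It needs neither a tracking-error recursion nor a smoothness lemma for the robust objective.

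## 1 Introduction

Contrastive learning ordinarily treats all parts of the embedding space alike. AMA-alignment [1] divides that space into regions at $S$ scales and minimizes a KL-regularized worst-case mixture $F$ of the regional losses. It alternates a stochastic gradient step on the parameters $\theta$ with a mirror ascent step on the region weights $\mathbf q$. Its main guarantee [1, Theorem 3.3, formally Theorem D.10] is

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac C{\sqrt T}\tag{1}$$

for the step sizes $\eta_{\theta,t}=\alpha/\sqrt t$ and $\eta_{\mathbf q,t}=\eta_0/t$, with $\alpha$ small and $\eta_0>0$ arbitrary.

A proof of (1) faces three obstacles. **1)** The update direction is a biased estimate of $\nabla F$, because the current weights are not the optimal ones. **2)** The optimal weights can move by order $t^{-1/2}$ at each step. **3)** The actual weights move only by order $t^{-1}$. The usual answer to the first two is to derive a recursion for the tracking error and balance it against a descent inequality for $F$. The third makes the printed theorem false, so we prove a corrected statement.

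Our starting point is that the weights are the softmax of a moving average $u$ of the loss vector $\ell(\theta)$, while $F=\phi(\ell(\theta))$ for a convex function $\phi$. We pair $u$ with its mirror image through $\ell(\theta)$. A weight update moves the two points toward each other, which by convexity lowers the sum of their $\phi$-values.

**Our potential and contributions.** The convergence proof follows the single quantity

$$V(\theta,u)=\phi(u)+\phi\big(2\ell(\theta)-u\big).\tag{2}$$

- We prove (1) for $\eta_{\mathbf q,t}=\eta_0/\sqrt t$ whenever $\rho^2\eta_0\ge SG^2\alpha$, where $\rho$ is the regularization strength and $G$ bounds the gradients (Theorem 3.3). The only outside result used, beyond elementary analysis, is Pinsker's inequality.
- We refute the printed theorem, and show that the threshold above cannot be lowered by any constant factor (Theorem 4.1).
- We show that the printed schedule does give the rate in (1) for the gradient of the *currently weighted* loss (Proposition 3.4).

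### 1.1 Other Related Works

In the variable $u$, AMA-alignment is the stochastic compositional gradient method of Wang, Fang and Liu [2]. The equivalence between a Bregman ascent step and a moving average is known; see [3, Eq. (3)]. The rate $O(1/\sqrt T)$ was obtained for variants with gradient averaging in [4, 5].

The closest work is that of Chen, Sun and Yin [6]. They obtain this rate for the unmodified method, with proportional step sizes fixed by the horizon, using the objective plus a squared tracking error as a potential. The rate for a sufficiently large step-size ratio should therefore be credited to them. Yang et al. [7] treat Euclidean descent ascent using the objective plus a multiple of the inner optimality gap. The $O(1/\sqrt T)$-type guarantees of [8] and, for KL-regularized group weights, [9] use large batches. To our knowledge, the potential (2) and the optimal threshold are new.

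Several ingredients have precedents. The potential in [5] also evaluates the outer function at the moving average, and extrapolated auxiliary points are familiar from momentum methods [10]. Our closing summation by parts is standard and appears in [11, 1]. Failure of Euclidean descent ascent under slow ascent was shown by Li et al. [12] and Ha [13] for fixed step-size ratios. Our counterexample carries the local instability of [12] over to entropic updates, bounded losses and a vanishing ratio. Its shape is modeled on the FitzHugh oscillator [14].

## 2 Preliminaries

### 2.1 Formulation for AMA-alignment

Scale $s\in[S]$ has $m^s$ regions. For $\theta\in\mathbb R^d$, let $\ell^s_r(\theta)$ be the loss of region $r$ at scale $s$, written $\mathcal L^s(\theta,R^s_r)$ in [1]. Let $\ell(\theta)$ be the vector of all these losses and $J(\theta)$ its Jacobian. Unmarked norms are Euclidean. For $\rho>0$, the objective is

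$$F(\theta)=\sum_{s=1}^S\ \max_{\mathbf q^s\in\Delta_{m^s}}\ \sum_{r=1}^{m^s}\mathbf q^s_r\Big(\ell^s_r(\theta)-\rho\log(m^s\mathbf q^s_r)\Big),$$

where $\Delta_{m^s}$ is the probability simplex. Starting from any $\theta_1$ and uniform weights, the algorithm [1, Eqs. (37)–(38)] iterates

$$\theta_{t+1}=\theta_t-\eta_{\theta,t}\,\mathbf g_t,\qquad \mathbf g_t=\sum_{s,r}\mathbf q^s_{t,r}\nabla\hat\ell^s_r(\theta_t),\tag{3}$$

$$\mathbf q^s_{t+1,r}\propto(\mathbf q^s_{t,r})^{1/\gamma_t}\exp\Big(\frac{\eta_{\mathbf q,t}}{\gamma_t}\hat\ell^s_r(\theta_{t+1})\Big),\qquad\gamma_t=1+\rho\eta_{\mathbf q,t}.\tag{4}$$

Hats denote mini-batch estimates, and (4) is normalized within each scale. The assumptions of [1] are the following, for all $s,r,\theta$.

**Assumption 1** (Gradients). $\|\nabla\ell^s_r(\theta)\|\le G$.

**Assumption 2** (Losses). $0\le\ell^s_r(\theta)\le L_{\max}$.

**Assumption 3** (Smoothness). $\nabla\ell^s_r$ is $L$-Lipschitz.

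**Assumption 4** (Sampling). Steps (3) and (4) use separate fresh batches. Given all earlier batches, $\nabla\hat\ell^s_r$ and $\hat\ell^s_r$ are unbiased, with variances at most $\sigma_g^2$ and $\sigma_{\mathcal L}^2$.

**Remark 1.** Display (41) of [1] bounds only the first absolute moment of the loss noise, but the proof of Lemma D.6 there invokes it as a variance bound. We adopt that reading for Theorem 3.3. Proposition 3.4 and Theorem 4.1 hold under either reading.

### 2.2 Region Weights via Moving Averages

For a vector $v=(v^s_r)$, define

$$\phi(v)=\rho\sum_s\log\Big(\frac1{m^s}\sum_r e^{v^s_r/\rho}\Big),\qquad p^s_r(v)=\frac{e^{v^s_r/\rho}}{\sum_j e^{v^s_j/\rho}},$$

so that $p=\nabla\phi$. Put $\beta_t=\rho\eta_{\mathbf q,t}/\gamma_t\in(0,1)$ and $\kappa=SG^2/\rho$. The following standard facts are proved in Appendix A.1.

**Proposition 2.1** (Softmax Facts). *Under Assumption 1, for all $\theta,v,v',h$:*

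*(a) $F(\theta)=\phi(\ell(\theta))$, and hence $\nabla F(\theta)=J(\theta)^\top p(\ell(\theta))$.*

*(b) $\mathbf q_t=p(u_t)$, where $u_1=0$ and $u_{t+1}=(1-\beta_t)u_t+\beta_t\hat\ell(\theta_{t+1})$.*

*(c) $\phi$ is convex, $p$ is $1/\rho$-Lipschitz, and $\phi(v+h)\le\phi(v)+\langle p(v),h\rangle+\|h\|^2/(2\rho)$.*

*(d) $\|J(\theta)^\top(p(v)-p(v'))\|^2\le\kappa\,\langle p(v)-p(v'),\,v-v'\rangle$.*

## 3 Method

**Overview.** The argument has two components, both proved in full in Appendix A.

1. **Reflection (Sec. 3.1):** a deterministic inequality bounds $\|\nabla F\|^2$ by a sum of two terms.
2. **Descent (Sec. 3.2):** these two terms are the first-order decreases of $V$ under the parameter update and the weight update.

### 3.1 The Reflection Inequality

Given $(\theta,u)$, write $\ell=\ell(\theta)$ and $J=J(\theta)$, and set

$$w=2\ell-u,\qquad a=J^\top p(w),\qquad b=J^\top p(u),\qquad D=\langle p(w)-p(u),\,\ell-u\rangle.$$

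Thus $V=\phi(u)+\phi(w)$. A subscript $t$ means evaluation at $(\theta_t,u_t)$. In particular, $b_t$ is the conditional mean of $\mathbf g_t$.

**Lemma 3.1** (Reflection Inequality). *Under Assumption 1, for every $(\theta,u)$ we have $D\ge0$ and*

$$\|\nabla F(\theta)\|^2\le2\langle a,b\rangle+\kappa D.$$

The lemma holds however far $u$ is from $\ell$. This is why we never have to show that the weights approach the optimal ones.

### 3.2 Convergence of the Adaptive Multi-scale Updates

Moving $\theta$ in the direction $-b$ decreases $V$ at rate $2\langle a,b\rangle$. Moving $u$ in the direction $\ell-u$ decreases it at rate $D$. The next lemma is the discrete form of this observation.

**Lemma 3.2** (One Step). *Under Assumptions 1–4, let $\eta_{\theta,t}=\alpha/\sqrt t$ and $\eta_{\mathbf q,t}=\eta_0/\sqrt t$. There are constants $B,K$ such that, for all $t\ge1$, we have $0\le\mathbb EV_t\le B$ and*

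$$\mathbb EV_{t+1}\le\mathbb EV_t-\frac1{\sqrt t}\,\mathbb E\big[2\alpha\langle a_t,b_t\rangle+\rho\eta_0D_t\big]+\frac Kt.$$

**Theorem 3.3** (Convergence Rate). *Under Assumptions 1–4, let $\eta_{\theta,t}=\alpha/\sqrt t$ and $\eta_{\mathbf q,t}=\eta_0/\sqrt t$, where $\alpha,\eta_0>0$ satisfy*

$$\rho^2\eta_0\ge SG^2\alpha.\tag{5}$$

*Then (1) holds for every $T\ge1$, with $C=(B+2K)/\alpha$.*

### 3.3 Some More Discussions

**Comparison with earlier proofs.** The argument in [1] passes through nine auxiliary statements. It uses Danskin's theorem, implicit differentiation of the KKT system, smoothness of $F$, and a KL tracking theorem.

The shortest earlier route we know to a corrected statement combines Proposition 2.1(a)–(c) with the analysis of [6]. Even in this special case, that route needs smoothness of $F$, a biased descent inequality, a contraction estimate for the tracking error, and an estimate for its drift. Constants must then be chosen to absorb the cross terms.

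Here those steps are replaced by one Taylor expansion and one identity, with no free constant to choose. The saving comes from the convexity of $\phi$, which the more general setting of [6] does not assume.

**What the printed schedule achieves.** With weight steps $\eta_0/t$, the parameters equilibrate against nearly frozen weights.

**Proposition 3.4.** *Under Assumptions 1–4, let $\eta_{\theta,t}=\alpha/\sqrt t$ and $\eta_{\mathbf q,t}=\eta_0/t$, with any $\alpha,\eta_0>0$. There is a constant $C'$ such that, for all $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\Big\|\sum_{s,r}\mathbf q^s_{t,r}\nabla\ell^s_r(\theta_t)\Big\|^2\le\frac{C'}{\sqrt T}.$$

The argument in [1] reaches $\nabla F$ through two incorrect steps. Just before its Eq. (55), it takes $\mathbb E\|\theta_t-\theta_{t-1}\|^2$ to be $O(1/t^2)$, whereas the step size gives only $O(1/t)$. The proof of its Theorem D.9 then treats $\mathbf g_t$ as unbiased for $\nabla F(\theta_t)$.

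## 4 A Counterexample

### 4.1 Setup

Take $S=\rho=d=1$, two regions labeled $+$ and $-$, and exact losses and gradients. Fix $0<\varepsilon\le1/10$, and put $\mu=1-\varepsilon$ and $I=[-\varepsilon,\varepsilon]$. Let $k$ be the odd function on $I$ with

$$k(\theta)=\max\{-\mu\theta,\ 2\theta-\varepsilon\}\qquad(0\le\theta\le\varepsilon).$$

It is 2-Lipschitz, satisfies $|k|\le\varepsilon=k(\varepsilon)$, and equals $-\mu\theta$ for $|\theta|\le\varepsilon/3$. On $I$, define

$$\ell_\pm(\theta)=\frac12\pm\theta+\int_0^\theta\tanh k(x)\,dx.$$

Beyond each endpoint of $I$, let $\ell'_\pm$ go linearly to zero with slope of absolute value 2, and then stay zero. This gives

$$|\ell_\pm-\tfrac12|\le\varepsilon(1+\varepsilon)+\tfrac14(1+\varepsilon)^2<0.42\quad\text{on }\mathbb R.$$

Assumptions 1–4 therefore hold with $G=1+\varepsilon$, $L_{\max}=1$, $L=2$ and no noise.

### 4.2 Results

**Theorem 4.1** (Non-convergence). *On this instance, let $\theta_1\in I\setminus\{0\}$ and $\eta_{\theta,t}=\alpha/\sqrt t$ with $0<\alpha<1/2$. Suppose that either*

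*(i) $\eta_{\mathbf q,t}=\eta_0/t$ with any $\eta_0>0$, or*

*(ii) $\eta_{\mathbf q,t}=\eta_0/\sqrt t$ with $0<\eta_0<(1-\varepsilon)^3\alpha$.*

*Then $\displaystyle\liminf_{T\to\infty}\frac1T\sum_{t=1}^TF'(\theta_t)^2>0$.*

The iterates are trapped in $I$, and the only stationary point of $F$ there repels them. Appendix B gives the proof.

Case (i) refutes Theorems 3.3 and D.10 of [1]. Their requirement that $\alpha$ be below $2/L_F$, for a smoothness constant $L_F$ of $F$, does not help, since $\alpha$ may be arbitrarily small.

On this instance, (5) reads $\eta_0\ge(1+\varepsilon)^2\alpha$. Letting $\varepsilon\to0$ in case (ii) shows that Theorem 3.3 becomes false if the right side of (5) is multiplied by any constant in $(0,1)$.

**Remark 2.** These losses can be realized as local contrastive losses. Give each region two samples with two views each. Send both views of a sample to the same unit vector, and let the two resulting vectors form an angle $\omega\in(0,\omega_0)$, where $\omega_0<\pi$ is small enough for them to fit in the region. The loss [1, Eq. (12)] over that region's samples is then $\log(1+2e^{(\cos\omega-1)/\tau})$. It has negative derivative in $\omega$, and its range contains $[0.08,0.92]$ when the temperature $\tau$ is small. Inverting it gives angles $\omega_\pm(\theta)$ whose losses are exactly $\ell_\pm(\theta)$.

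## 5 Conclusion

The convergence theorem for AMA-alignment fails with weight steps of order $1/t$. With weight steps of order $1/\sqrt t$ satisfying (5), the claimed rate holds, and the reflected potential gives a short proof. These are worst-case statements and do not bear on the experiments reported in [1].

# A Theoretical Analysis of the Convergence Rate

Constants in $O(\cdot)$ are deterministic, valid for all $t\ge1$, and depend only on $\alpha,\eta_0,\rho,S,(m^s)$ and the constants in Assumptions 1–4. We write $\mathbb E_t$ for expectation given all batches drawn before the one used in $\mathbf g_t$.

## A.1 Basic Properties

*Proof of Proposition 2.1.* (a) At scale $s$, the expression being maximized equals the $s$-th term of $\phi(\ell)$ minus $\rho\,\mathrm{KL}(\mathbf q^s\|p^s(\ell))$. The divergence has minimum zero.

(b) We have $1/\gamma_t=1-\beta_t$ and $\eta_{\mathbf q,t}/\gamma_t=\beta_t/\rho$. Substitute $\mathbf q^s_{t,r}\propto e^{u^s_{t,r}/\rho}$ into (4) and use induction.

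(c) The form $h^\top\nabla^2\phi(v)h=\rho^{-1}\sum_s\mathrm{Var}_{r\sim p^s(v)}(h^s_r)$ lies between $0$ and $\|h\|^2/\rho$.

(d) Pinsker's inequality [15] states that $\mathrm{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$ for probability vectors $P,Q$. With $p=p(v)$ and $p'=p(v')$, it gives

$$\langle p-p',v-v'\rangle=\rho\sum_s\big[\mathrm{KL}(p^s\|p'^s)+\mathrm{KL}(p'^s\|p^s)\big]\ge\rho\sum_s\|p^s-p'^s\|_1^2\ge\frac\rho S\|p-p'\|_1^2.$$

Finally, $\|J^\top(p-p')\|\le G\|p-p'\|_1$. $\square$

## A.2 The Reflection Inequality

*Proof of Lemma 3.1.* Put $f=\nabla F(\theta)=J^\top p(\ell)$. Since $w-\ell=\ell-u$, Proposition 2.1(d) gives

$$\kappa D=\kappa\langle p(w)-p(\ell),w-\ell\rangle+\kappa\langle p(\ell)-p(u),\ell-u\rangle\ge\|a-f\|^2+\|b-f\|^2.$$

Both inner products are nonnegative, so $D\ge0$. Now complete the square:

$$2\langle a,b\rangle+\|a-f\|^2+\|b-f\|^2=\|f\|^2+\|a+b-f\|^2\ge\|f\|^2.\qquad\square$$

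## A.3 Convergence Guarantees (Proof for Theorem 3.3)

*Proof of Lemma 3.2.* **Moments.** The weights sum to $S$, so $\mathbb E_t\|\mathbf g_t\|^2\le S^2(G^2+\sigma_g^2)$. The loss estimates have uniformly bounded second moments. So does $u_t$, which is a convex combination of them and $0$ with deterministic coefficients.

Since $p$ is bounded and $\phi(0)=0$, it follows that $\mathbb E|V_t|=O(1)$ and $\mathbb ED_t=O(1)$. Convexity gives $V_t\ge2\phi(\ell_t)\ge0$.

**Increments.** Let $e=\ell_{t+1}-\ell_t$ and $h=u_{t+1}-u_t=\beta_t(\hat\ell(\theta_{t+1})-u_t)$. Each coordinate of $e$ has absolute value at most $G\eta_{\theta,t}\|\mathbf g_t\|$, and $\beta_t\le\rho\eta_0/\sqrt t$. Hence $\mathbb E\|e\|^2+\mathbb E\|h\|^2=O(1/t)$.

By Assumption 3, each coordinate of $e+\eta_{\theta,t}J_t\mathbf g_t$ has absolute value at most $\frac L2\eta_{\theta,t}^2\|\mathbf g_t\|^2$. Unbiasedness therefore gives

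$$\mathbb E_te=-\eta_{\theta,t}J_tb_t+O(1/t),\tag{6}$$

$$\mathbb E_th=\beta_t(\ell_t-u_t+\mathbb E_te)=\beta_t(\ell_t-u_t)+O(1/t).\tag{7}$$

**Expansion.** We have $w_{t+1}-w_t=2e-h$. Apply Proposition 2.1(c) to both terms of $V$:

$$V_{t+1}-V_t\le2\langle p(w_t),e\rangle-\langle p(w_t)-p(u_t),h\rangle+\frac{\|h\|^2+\|2e-h\|^2}{2\rho}.$$

Taking expectations and inserting (6) and (7),

$$\mathbb EV_{t+1}-\mathbb EV_t\le-2\eta_{\theta,t}\,\mathbb E\langle a_t,b_t\rangle-\beta_t\,\mathbb ED_t+O(1/t).$$

The claim follows because $\beta_t=\rho\eta_0/\sqrt t+O(1/t)$ and $\mathbb ED_t=O(1)$. $\square$

*Proof of Theorem 3.3.* Condition (5) says that $\rho\eta_0\ge\kappa\alpha$. By Lemma 3.1, the bracket in Lemma 3.2 is then at least $\alpha\|\nabla F(\theta_t)\|^2$. Write $v_t=\mathbb EV_t\in[0,B]$, multiply by $\sqrt t$, and sum:

$$\begin{aligned}\alpha\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2&\le\sum_{t=1}^T\sqrt t\,(v_t-v_{t+1})+\sum_{t=1}^T\frac K{\sqrt t}\\&\le\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,v_t+2K\sqrt T\ \le\ (B+2K)\sqrt T.\end{aligned}\tag{8}$$

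Dividing by $\alpha T$ gives (1). $\square$

# B Omitted Proofs in Secs. 3.3 and 4

*Proof of Proposition 3.4.* Let $U_t=\langle\mathbf q_t,\ell_t\rangle\in[0,SL_{\max}]$. With $e,h$ as above,

$$U_{t+1}-U_t=\langle\mathbf q_t,e\rangle+\langle\mathbf q_{t+1}-\mathbf q_t,\ell_{t+1}\rangle.$$

Equation (6) does not depend on the weight schedule, so the first term has mean $-\eta_{\theta,t}\mathbb E\|b_t\|^2+O(1/t)$.

For the second term, $\|\mathbf q_{t+1}-\mathbf q_t\|\le\|h\|/\rho$. Here $\mathbb E\|h\|=O(\beta_t)=O(1/t)$, because the loss estimates and $u_t$ have bounded first moments. Summing as in (8), with $v_t=\mathbb EU_t$, gives $\sum_{t\le T}\mathbb E\|b_t\|^2=O(\sqrt T)$. $\square$

*Proof of Theorem 4.1.* Write $\eta_t=\alpha/\sqrt t$. We have $\beta_t=\eta_0/(t^\nu+\eta_0)$, with $\nu=1$ in case (i) and $\nu=1/2$ in case (ii). In both cases $\beta_t$ decreases, $t\beta_t$ increases, and $\lim\beta_t/\eta_t<\mu^3$.

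On $I$ we have $\mu\le\tanh'\le1$ and $F'(\theta)=\tanh k(\theta)+\tanh\theta$. Therefore

$$|F'(\theta)|\ge\tanh|\theta|-\tanh(\mu|\theta|)\ge\mu\varepsilon|\theta|\qquad(\theta\in I).\tag{9}$$

Put $y_t=(u_{t,+}-u_{t,-})/2$, so that $y_1=0$ and $\mathbf q_{t,+}-\mathbf q_{t,-}=\tanh y_t$. While the parameters remain in $I$, the algorithm reads

$$\theta_{t+1}=\theta_t-\eta_t\big(\tanh k(\theta_t)+\tanh y_t\big),\qquad y_{t+1}=(1-\beta_t)y_t+\beta_t\theta_{t+1}.\tag{10}$$

**Step 1: $(\theta_t,y_t)$ stays in $I^2\setminus\{(0,0)\}$.** Suppose this holds at time $t$. Since $2\eta_t<1$, the map $\theta\mapsto\theta-\eta_t\tanh k(\theta)$ is strictly increasing on $I$. Hence

$$\theta_{t+1}\le\varepsilon-\eta_t(\tanh\varepsilon+\tanh y_t)\le\varepsilon.$$

By symmetry $\theta_{t+1}\ge-\varepsilon$, and then $y_{t+1}\in I$ as well.

If $\theta_{t+1}=y_{t+1}=0$, then (10) gives $y_t=0$. The increasing map above vanishes only at $0$, so $\theta_t=0$, a contradiction.

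**Step 2: $(\theta_t,y_t)$ stays away from the origin.** Let $x_t=\mu\theta_t-y_t$ and $W_t=x_t^2+\varepsilon y_t^2$. This is a positive definite quadratic form in $(\theta_t,y_t)$, so $W_t>0$ by Step 1.

Suppose first that $|\theta_t|\le\varepsilon/3$. By the mean value theorem, $\theta_{t+1}-\theta_t=c_t\eta_tx_t$ for some $c_t\in[\mu,1]$. Set

$$x'=\mu\theta_{t+1}-y_t=(1+\mu c_t\eta_t)x_t,\qquad z=y_{t+1}-y_t=\frac{\beta_t}\mu(x'+\varepsilon y_t).$$

Then

$$W_{t+1}=(x'-z)^2+\varepsilon(y_t+z)^2\ge x'^2+\varepsilon y_t^2-2z(x'-\varepsilon y_t)\ge\Big(1-\frac{2\beta_t}\mu\Big)x'^2+\varepsilon y_t^2.$$

Since $\lim\beta_t/\eta_t<\mu^3$, for all large $t$ we have

$$\Big(1-\frac{2\beta_t}\mu\Big)(1+\mu^2\eta_t)^2=1+\frac2\mu(\mu^3\eta_t-\beta_t)+O(1/t)\ge1.$$

As $|x'|\ge(1+\mu^2\eta_t)|x_t|$, this gives $W_{t+1}\ge W_t$.

Suppose instead that $|\theta_t|>\varepsilon/3$. Then $|\theta_{t+1}|\ge\varepsilon/3-2\varepsilon\eta_t\ge\varepsilon/6$ for large $t$, so $W_{t+1}\ge W_*$ for a constant $W_*>0$.

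Thus $W_{t+1}\ge\min\{W_t,W_*\}$ for all large $t$, and $\inf_tW_t>0$. Consequently there is $\delta>0$ with $|\theta_t|+|y_t|\ge\delta$ for every $t$.

**Step 3: $|\theta_t|$ is bounded below on average.** By (10), $\beta_t|y_t|\le|y_t|-|y_{t+1}|+\beta_t|\theta_{t+1}|$. Hence

$$\delta\beta_t\le|y_t|-|y_{t+1}|+\beta_t\big(|\theta_t|+|\theta_{t+1}|\big).$$

Fix an integer $N$ with $\delta\log N\ge2+\varepsilon/\beta_1$. For any $n\ge1$, sum over $n\le t<Nn$, where $n\beta_n/t\le\beta_t\le\beta_n$, to obtain

$$\delta\,n\beta_n\log N\le\varepsilon+2\beta_n\sum_{t\le Nn}|\theta_t|.$$

Dividing by $n\beta_n\ge\beta_1$ yields $\sum_{t\le Nn}|\theta_t|\ge n$. Therefore $\sum_{t\le T}|\theta_t|\ge\lfloor T/N\rfloor$ for all $T$. By (9) and the Cauchy–Schwarz inequality,

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TF'(\theta_t)^2\ge\Big(\frac{\mu\varepsilon}N\Big)^2>0.\qquad\square$$
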